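# The Price of Decentralization in Heterogeneous Federated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heterogeneous federated multi-armed bandit (MAB), $M$ agents on a graph $G$ seek the arm whose reward, averaged over all agents, is largest. Known group regret bounds add to the centralized regret a network term governed by the diameter or the spectral gap. We determine the optimal network term on every connected graph. It is $M\Lambda(G)$, where $\Lambda(G)$ is a sum of Lovász-type theta numbers of the powers of $G$. Every algorithm, even a non-private one with unlimited messages, has regret $\Omega(M\Lambda)$ on an instance with constant gaps. An $\epsilon$-differentially private algorithm for $K$ arms has network term $O(M\Lambda\log(2K/\epsilon))$, and the logarithm is necessary on expanders. The diameter and the spectral bound can both exceed $\Lambda$ by a factor $\Omega(\sqrt M)$ on the same graph. We also construct vertex expanders on which the usual lower bound argument, based on two distant sets of agents, misses the optimal regret by an unbounded factor.

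## I. Introduction

Federated MAB models sequential decisions made at many sites, such as stores choosing a promotion or hospitals choosing a treatment. When the sites serve different populations, no site can identify the best common choice alone. Without a server, evidence travels one link at a time, and agents incur regret while they wait.

Li and Song [1] give a private algorithm for this problem. With heterogeneous rewards, their Corollary 3 bounds the cost of waiting by $O(Md_G\log T)$, where $d_G$ is the diameter and $T$ is the horizon. They compare their diameter term with the eigenvalue term of Zhu et al. [2], and view both as measures of how quickly local estimates approach the global one. This raises the question: *which property of a given network actually determines the regret caused by decentralization?*

We answer with a parameter $\Lambda=\Lambda(G)$ defined by semidefinite programs.

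First, we prove a lower bound of $\Omega(M\Lambda)$ on every connected graph. It holds for all algorithms, including those that know the graph and process their messages nonlinearly.

Second, we give a private algorithm with network term $O(M\min\{\Lambda\log(2K/\epsilon),\bar d\})$, where $\bar d$ is the mean distance. For fixed $K$ and $\epsilon$, the bounds match up to constants independent of the graph. The cost per agent is $\Theta(1)$ on bounded-degree expanders and $\Theta(\sqrt{\log M})$ on hypercubes, although both have diameter $\Theta(\log M)$.

Finally, we show that two features of the answer are necessary. The semidefinite programs cannot be replaced by distances between sets of agents, and the factor $\log(2K/\epsilon)$ cannot be removed.

## II. Related Work

The heterogeneous model is due to Shi and Shen [3] and Zhu et al. [2]. Subsequent work studies the leading term in $T$, with a server [4] and on graphs [5], [6]. For homogeneous rewards, Barnea, Lancewicki and Mansour [7] remove the diameter from the regret altogether. Our lower bound shows exactly how much dependence on the graph remains under heterogeneity.

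Network-dependent lower bounds for heterogeneous problems are usually proved on selected graphs. Examples include spectral bounds in optimization [8] and adversarial bandits [9], and the diameter bound on a broom graph in [10]. See [11] for recent near-optimal adversarial rates. These results concern the worst graph with a given gap or diameter. We know of no earlier constant-factor characterization of the network term on each individual graph.

Our semidefinite program is a variant of the theta number [12], close to the relaxations for biindependent pairs of Laurent, Polak and Vargas [13]. The nearest structural result is by Khukhro, Li, Vigolo and Zhang [14]. For sequences of spaces of bounded geometry, they show that the averaging operator can be approximated by local operators exactly when large sets expand. Their proof extracts large expanding subsets. Our Lemma 1 is a quantitative statement in that spirit, with no degree restriction.

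We use several established techniques: private elimination with fresh samples [15], Chebyshev acceleration [8], and the Gaussian rounding and tensor constructions from proofs of Grothendieck's inequality [16]. Theorem 3 is related to the known gaps between vertex expansion and reweighted eigenvalues [17]. Those concern nonnegative edge weights, whereas our example applies to all algorithms.

## III. System Model and Problem Formulation

### A. Federated Multi-Armed Bandit Framework

There are $M\ge2$ agents and $K\ge2$ arms. The entries $X_{i,k}(t)\in[0,1]$ of the reward table are independent, and identically distributed over $t$, with means $\mu_{i,k}$. In slot $t$, agent $i$ pulls arm $a_i(t)$ and observes the corresponding entry.

The global mean of arm $k$ is $\mu_k=\frac1M\sum_i\mu_{i,k}$. We assume a unique best arm $k^*$ and write $\Delta_k=\mu_{k^*}-\mu_k$. The group regret is
$$R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^M\Delta_{a_i(t)}.$$

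### B. Communication Structure and Cost

The agents are the vertices of a connected undirected graph $G=(V,E)$. We write $d(i,j)$ for distance and $\bar d=M^{-2}\sum_{i,j}d(i,j)$.

In each slot an agent first pulls an arm and then may exchange a message of any size with each neighbor. As in [1], using one link for one slot costs $c_2$, and $C(T)$ is the total cost. Agents know $G$, $K$ and $T$, and may use private and shared coins.

### C. Differential Privacy Guarantee

**Definition 1.** An algorithm is *$\epsilon$-differentially private* if the following holds for every agent $j$. Take any two fixed reward tables that differ only in the rewards of $j$ in one slot. Then every event determined by the other agents' coins, rewards and received messages has probabilities within a factor $e^\epsilon$ under the two tables.

This protects all messages jointly. We take $0<\epsilon\le1$. Our $\epsilon$ corresponds to the privacy level written $M\epsilon$ in [1].

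Constants in $O(\cdot)$ are absolute unless stated otherwise. For matrices, $\|\cdot\|$ is the spectral norm. We write $J$ for the $M\times M$ matrix with all entries $1/M$.

**The goal is to determine, for each $G$, the regret that must be added to the centralized regret.**

## IV. The Network Parameter

### A. Definition and Structure

**Definition 2.** For an integer $t\ge1$, let
$$\vartheta_t=\max\Big\langle \frac1M\sum_{i}u_i,\ \frac1M\sum_{j}v_j\Big\rangle. \tag{1}$$
The maximum is over Euclidean vectors $u_i,v_j$ $(i,j\in V)$ of length at most one such that $\langle u_i,v_j\rangle=0$ whenever $d(i,j)<t$. Define
$$\Lambda=\sum_{t\ge1}\vartheta_t .$$

The numbers $\vartheta_t\in[0,1]$ are nonincreasing and vanish for $t>d_G$. Taking $u$ and $v$ to be indicators of sets gives
$$\vartheta_t\ge |A||B|/M^2\qquad\text{whenever } d(A,B)\ge t. \tag{2}$$
In particular, $\Lambda\ge\vartheta_1\ge2/9$.

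We use two auxiliary quantities:
$$\sigma=\max_{|B|\ge M/2}\frac1M\sum_i d(i,B),\qquad \tau=\max\{t:\vartheta_t\ge1/64\}.$$
The first is a standard measure of concentration. The second satisfies $1\le\tau\le d_G$.

**Lemma 1 (Local averaging).** *There are integers $h_i\ge0$ with $\sum_ih_i\le M\sigma$, and matrices $W^{(m)}$ for $m=0,1,\dots$, such that*
$$\|W^{(m)}-J\|\le16\cdot6^{-m},\qquad W^{(m)}_{ij}=0\ \text{ if } d(i,j)>h_i+h_j+m\tau .$$

*Proof outline:* The dual of (1) gives a core of at least $3M/4$ agents that can average geometrically fast, at $\tau$ slots per step. We assign every agent to a core agent, with load at most four. Transportation duality bounds the total assignment distance by $M\sigma$. See Appendix B.

**Theorem 1 (Properties of $\Lambda$).** *For every connected graph:*

- $\max\{\sigma/2,\tau/64\}\le\Lambda\le6\sigma+8\tau$.
- $\Lambda\le\bar d\le d_G$, *and* $\bar d=O(\Lambda\log M)$.
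- $\Lambda=O(\gamma^{-1/2})$, *where $\gamma=1-\lambda_2(P)>0$ and $P$ is any symmetric stochastic matrix supported on the edges and the diagonal.*

The proof is in Appendix C.

### B. Typical Graphs

**Table I. Orders of the network parameters** (verified in Appendix C).

| Graph | $d_G$ | $\bar d$ | $\Lambda$ |
|---|---|---|---|
| Star or complete graph | $1$ | $1$ | $1$ |
| Ring | $M$ | $M$ | $M$ |
| Hypercube | $\log M$ | $\log M$ | $\sqrt{\log M}$ |
| Bounded-degree expander | $\log M$ | $\log M$ | $1$ |
| Such an expander with a pendant path of length $\lfloor\sqrt M\rfloor$ | $\sqrt M$ | $\log M$ | $1$ |

In the last row, every choice of $P$ also has $\gamma^{-1/2}=\Omega(\sqrt M)$. Thus even the better of the diameter and spectral bounds can be polynomially loose.

## V. Lower Bounds for Decentralized Federated Bandits

### A. A Lower Bound on Every Graph

**Theorem 2 (Regret lower bound).** *Let $c_0=10^{-6}$. For every connected $G$, every $K\ge2$, every $T\ge d_G$ and every algorithm, private or not, there is an instance with all suboptimality gaps at least $c_0$ on which*
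$$R(T)\ge c_0M\Lambda .$$

**Remark 1.** The hard instances have deterministic rewards and constant gaps. The bound therefore measures delay and heterogeneity, with no contribution from sampling noise.

*Proof outline:* Hiding the answer in a set $B$ forces agent $i$ to wait $d(i,B)$ slots, which gives $\Omega(M\sigma)$. To obtain $\Omega(M\tau)$, we generate local rewards by rounding the vectors $v_j$ in (1) with a Gaussian. The vector $u_i$ then certifies that part of the global mean cannot be predicted from anything near agent $i$. See Appendix D.

### B. Distant Sets Are Not Enough

The first half of that argument is the customary one. The next theorem shows that it cannot give the full answer.

**Theorem 3 (Vertex expanders with large regret).** *For every integer $t_0\ge1$ there is a connected graph such that:*

- *every set $A$ with $|A|\le M/2$ has at least $|A|/2$ neighbors outside $A$, and $\sigma\le3/2$;*
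- *$\vartheta_{t_0}\ge1/5$, and hence $\Lambda\ge t_0/5$.*

On this graph, every half of the network is at average distance at most $3/2$ from the agents. Nevertheless, the worst-case regret per agent is $\Omega(t_0)$.

*Proof outline:* We sample a sparse graph from a noisy hypercube of very high dimension. Reverse hypercontractivity gives expansion. The labels of nearby vertices have essentially only $t_0+1$ possible correlations. A polynomial that vanishes at these values gives a solution of (1). See Appendix E.

## VI. A Matching Differentially Private Algorithm

### A. Algorithm Description

The algorithm, Warm-Started Elimination (WSE), has two parts. A leader runs elimination and waits only for as many agents as the current accuracy requires. Until the leader's information is accurate, agents follow an estimate obtained from Lemma 1 and a single pull per agent.

Set
$$H=2K/\epsilon,\qquad \ell=\log(6KMT^2),\qquad \Gamma=(\sqrt{M\ell}+\ell)/\epsilon .$$
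Let $\eta=1$ if $\bar d\le\Lambda\log H$, and let $\eta=\min\{1,2H/\sqrt M\}$ otherwise. Put $r_0=\lfloor\log_2(1/\eta)\rfloor$. With $h_i$ from Lemma 1, define
$$F_t=\{i:h_i<t/3\},\qquad m_t=\lfloor t/(3\tau)\rfloor .$$
Then
$$i,j\in F_t\ \text{ and }\ W^{(m_t)}_{ij}\ne0\quad\Longrightarrow\quad d(i,j)<t. \tag{3}$$

**1) Warm start.** In slot 1, each agent $j$ pulls a uniformly random arm $k_j$. It floods the vector
$$z_j=K\big(X_{j,k_j}(1)+\mathrm{Lap}(1/\epsilon)\big)\mathbf e_{k_j}\in\mathbb R^K,$$
where $\mathbf e_k$ is the $k$-th coordinate vector.

For $t\ge2$ and $i\in F_t$, the *warm-start arm* $w_i(t)$ is the index of a largest coordinate of $\sum_{j\in F_t}W^{(m_t)}_{ij}z_j$. By (3), agent $i$ can compute it in slot $t$. For $i\notin F_t$, set $w_i(t)=1$.

**2) Epoch parameters.** The leader $o$ minimizes $\sum_i d(i,o)$. Write $d_i=d(i,o)$. For $r\ge1$, let $\delta_r=2^{-r}$, and let $\rho_r$ be the least nonnegative integer with $|\{i:d_i>\rho_r\}|\le\delta_rM$. The participants of epoch $r$ are $U_r=\{i:d_i\le\rho_r\}$. Set
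$$n_r=\Big\lceil \frac{5\ell}{\delta_r^2}+\frac{12\Gamma}{\delta_r}\Big\rceil,\quad q_r=\min\{n_r,|U_r|\},\quad p_r=\Big\lceil \frac{n_r}{q_r}\Big\rceil,\quad N_r=q_rp_r .$$
Note that $n_r\le N_r\le2n_r$.

**3) Exploration and elimination.** Epoch 1 starts in slot 2 with active set $I_1=[K]$. If $|I_r|=1$, the leader broadcasts a *final* announcement of $I_r$ and stops. Otherwise epoch $r$ proceeds as follows.

1. *Announcement* ($\rho_r$ slots). The leader draws a uniformly random ordering of $U_r$. Going cyclically through it, the leader assigns to each arm of $I_r$ the next $q_r$ agents. It sends $r$, $I_r$ and the assignment down a shortest-path tree. The announcement continues beyond $U_r$ to all agents, but the epoch does not wait for them.
2. *Exploration* ($e_r=p_r\lceil |I_r|q_r/|U_r|\rceil$ slots). Each participant pulls each of its assigned arms $p_r$ times. Its report for an arm is the reward sum plus fresh $\mathrm{Lap}(1/\epsilon)$ noise.
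3. *Aggregation* ($\rho_r$ slots). Reports move up the tree, deepest level first, with each participant sending once. The leader obtains $\hat\mu_k$ by dividing the sum of the reports for arm $k$ by $N_r$.
4. *Elimination.* The leader sets $I_{r+1}=\{k\in I_r:\hat\mu_k\ge\max_{k'\in I_r}\hat\mu_{k'}-4\delta_r\}$.

**4) Local exploitation.** Suppose agent $i$ has no assigned pull in slot $t\ge2$. If its latest announcement is final or has $r>r_0$, it pulls a uniformly random arm from the announced set. Otherwise it pulls $w_i(t)$. Rewards from these pulls are discarded.

**Theorem 4 (Performance of WSE).** *On every connected graph and for every $T$, WSE*

- *is $\epsilon$-differentially private;*
- *has communication cost $C(T)=O\big(c_2(d_G|E|+M\log(MT))\big)$;*
- *has regret*
$$R(T)=O\Big(R_0+M\min\{\Lambda\log(2K/\epsilon),\ \bar d\}\Big),\qquad R_0=\sum_{k\ne k^*}\Big(\frac{\ell}{\Delta_k}+\Gamma\Big).$$

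**Remark 2.** The centralized term $R_0$ does not depend on the graph. For comparison, the decentralized algorithm in [1] has network term $O(Md_G\log T)$ and communication cost $O(c_2d_G|E|\log T)$.

*Proof outline:* Ignoring a fraction $\delta_r$ of the agents biases the estimates by at most $\delta_r$. Without the warm start, waiting costs $O(M\sum_r\delta_r(\rho_r+1))=O(M\bar d)$. The warm start lowers the loss per waiting slot to $O(\min\{\eta,\delta_r\})$, at a total price of $O(M(\sigma+\tau\log H))$. See Appendix F.

### B. Performance Analysis

**1) Optimality on every graph.**

**Corollary 1.** *Fix $K$ and $\epsilon$, and let $d_G\le T\le e^M$. Over instances with all suboptimality gaps at least $c_0$, the minimax regret on $G$ is*
$$\Theta\big(M\Lambda(G)\big),$$
*both for unrestricted and for $\epsilon$-differentially private algorithms. The constants depend only on $K$ and $\epsilon$.*

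*Proof.* Here $\ell=O(M)$, so $R_0=O(M)=O(M\Lambda)$. Apply Theorems 2 and 4. ∎

**2) Dependence on the number of arms and on privacy.**

**Theorem 5.** *Let $G$ have maximum degree at most $b$, where $b\ge2$, and let*
$$t^*=\big\lfloor\log_{2b}\big(\max\{K,1/\epsilon\}/2\big)\big\rfloor .$$
*For $T\ge t^*$, every $\epsilon$-differentially private algorithm has $R(T)\ge Mt^*/48$ on some instance with all suboptimality gaps at least $1/4$.*

The proof is in Appendix G. Now take bounded-degree expanders with $M\to\infty$ and $T=M$. Then $\Lambda=O(1)$ and, on these instances, $R_0=o(M)$. Hence the factor $\log(2K/\epsilon)$ in Theorem 4 has the best possible order.

**3) Discussion.** Three limitations remain. When $K$ or $1/\epsilon$ grows, our bounds on a particular graph may differ by a factor $\log(2K/\epsilon)$. WSE needs to know the graph, whereas the protocol of [1] does not. Finally, our optimality claims concern the network term, and we do not claim that $R_0$ is optimal.

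## VII. Conclusion

For a fixed number of arms and a fixed privacy level, decentralization costs $\Theta(M\Lambda(G))$ group regret on every connected graph. One semidefinite program supplies both sides: its primal solution gives hard reward distributions, and its dual solution gives the averaging rule. Whether the same regret is achievable without knowledge of the graph remains open.

## Appendix

### A. Useful Facts

**Fact 1 (Locality).** The *cone* of $(i,t)$ is the set of pairs $(j,s)$ with $1\le s<t$ and $d(i,j)\le t-s$. Fix all coins and run an algorithm on two reward tables. If the tables agree on the entries that the first run reveals in this cone, then $a_i(t)$ is the same in both runs. In particular, $a_i(t)$ depends only on the coins and on the rewards of agents at distance less than $t$.

This follows by induction on $t$, since a message moves one link per slot.

**Fact 2 (Hoeffding [18]).** The mean of $n$ independent $[0,1]$-valued variables deviates from its expectation by more than $x$ with probability at most $2e^{-2nx^2}$. The same holds for sampling without replacement from a finite population in $[0,1]$.

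**Fact 3 (Laplace sums).** A sum of at most $M$ independent $\mathrm{Lap}(1/\epsilon)$ variables exceeds $4\Gamma$ in absolute value with probability at most $2e^{-\ell}$.

Indeed, such a variable $Y$ satisfies $\mathbb Ee^{s\epsilon Y}=(1-s^2)^{-1}\le e^{2s^2}$ for $|s|\le1/2$. Apply the Chernoff bound with $s=\min\{1/2,\sqrt{\ell/M}\}$.

**Fact 4 (Borell's reverse hypercontractivity; see [19]).** Let $0<\lambda<1$. Let $x$ be uniform on $\{\pm1\}^n$, and obtain $y$ by flipping each coordinate independently with probability $(1-\lambda)/2$. For nonnegative $f,g$,
$$\mathbb Ef(x)g(y)\ge\|f\|_{1-\lambda}\|g\|_{1-\lambda}.$$
If $f,g$ take values in $[0,1]$, the right side is at least $(\mathbb Ef\cdot\mathbb Eg)^{1/(1-\lambda)}$.

### B. Proof of Lemma 1

**Step 1: The dual solution.** Write (1), at $t=\tau+1$, in terms of the Gram matrix. The program is bounded. It is also strictly feasible, as mutually orthogonal vectors of length $1/2$ show. Strong duality therefore gives vectors $a,a'\ge0$ and a matrix $Z$, supported on pairs at distance at most $\tau$, such that
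$$\begin{pmatrix}\operatorname{diag}a&Z-J\\ Z^\top-J&\operatorname{diag}a'\end{pmatrix}\succeq0,\qquad \frac1{2M}\sum_i(a_i+a_i')=\vartheta_{\tau+1}<\frac1{64}.$$
The triple $(a',a,Z^\top)$ has the same properties. By averaging, we may assume $a=a'$ and $Z=Z^\top$. Testing the block matrix on vectors $(x,\pm x)$ gives
$$-\operatorname{diag}a\preceq Z-J\preceq\operatorname{diag}a .$$
Let $S_0=\{i:a_i\le1/8\}$. By Markov's inequality, $|S_0|\ge7M/8$. The principal submatrices on $S_0$ satisfy $\|Z_0-J_0\|\le1/8$.

**Step 2: The core.** We have $J_0=(|S_0|/M)ee^\top$, where $e$ is the positive constant unit vector on $S_0$. By Weyl's inequality, $Z_0$ has top eigenvalue $\lambda_1\ge3/4$, and its other eigenvalues lie in $[-1/8,1/8]$. Let $\psi$ be a unit top eigenvector with $\langle\psi,e\rangle\ge0$, and put $Q=Z_0/\lambda_1$. Then
$$\|Q^m-\psi\psi^\top\|\le6^{-m}\qquad(m\ge0).$$

Write $\psi=ce+\psi_\perp$ with $\psi_\perp\perp e$. Projecting $Z_0\psi=\lambda_1\psi$ onto $e^\perp$ gives $\lambda_1\|\psi_\perp\|\le1/8$. Thus $\|\psi_\perp\|\le1/6$ and $c>0.98$.

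If $\psi_i<1/(2\sqrt M)$, then $|(\psi_\perp)_i|>0.48/\sqrt M$. There are at most $M/(36\cdot0.48^2)<M/8$ such indices. Hence
$$S=\{i\in S_0:\psi_i\ge1/(2\sqrt M)\}$$
has at least $3M/4$ elements.

**Step 3: Assignment to the core.** Choose $\pi:V\to S$, with at most four preimages per vertex, to minimize $\sum_id(i,\pi(i))$. This transportation problem is feasible and its linear relaxation is integral. By duality, its value is
$$\sum_{i\in V}f(i)-4\sum_{s\in S}y_s,\qquad f(i)=\min_{s\in S}\big(d(i,s)+y_s\big),$$
for some $y\ge0$. The function $f$ is nonnegative and 1-Lipschitz, and $y_s\ge f(s)$.

Let $\nu$ be a median of $f$ on $V$. At least $M/4$ vertices of $S$ have $f\ge\nu$, so $4\sum_sy_s\ge M\nu$. The set $B=\{f\le\nu\}$ has at least $M/2$ elements. The value of the problem is therefore at most
$$\sum_i(f(i)-\nu)\le\sum_id(i,B)\le M\sigma .$$
Set $h_i=d(i,\pi(i))$.

**Step 4: The matrices.** Define
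$$W^{(m)}_{ij}=\frac{(Q^m)_{\pi(i)\pi(j)}}{M\psi_{\pi(i)}\psi_{\pi(j)}} .$$
A nonzero entry requires $d(\pi(i),\pi(j))\le m\tau$, which gives the support condition.

Let $\Pi$ be the $V\times S_0$ matrix whose only nonzero entry in row $i$ is $1/(\sqrt M\psi_{\pi(i)})\le2$, in column $\pi(i)$. Then $\Pi^\top\Pi$ is diagonal with entries at most $16$. Since
$$W^{(m)}-J=\Pi(Q^m-\psi\psi^\top)\Pi^\top,$$
the norm bound follows. ∎

### C. Proof of Theorem 1

**Step 1: Comparison with $\sigma$ and $\tau$.** Monotonicity gives $\Lambda\ge\tau/64$. Apply (2) to a set $B$ attaining $\sigma$ and to $A=\{i:d(i,B)\ge t\}$. Summing over $t$ gives $\Lambda\ge\sigma/2$.

For the upper bound, put $f_t=1-|F_t|/M$. Then
$$\sum_{t\ge1}f_t=\frac3M\sum_ih_i\le3\sigma. \tag{4}$$
In a solution of (1), replace all vectors indexed outside $F_t$ by zero. The objective changes by at most $2f_t$. By (3), the new objective equals
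$$\frac1M\sum_{i,j}(J-W^{(m_t)})_{ij}\langle u_i,v_j\rangle\le\|J-W^{(m_t)}\| .$$
Thus $\vartheta_t\le2f_t+\min\{1,16\cdot6^{-m_t}\}$. Each value of $m_t$ occurs at most $3\tau$ times, so
$$\Lambda\le6\sigma+3\tau(2+8/15)\le6\sigma+8\tau .$$

**Step 2: Comparison with distances.** The number $\vartheta_t$ is at most the fraction of ordered pairs at distance at least $t$. Summing gives $\Lambda\le\bar d$.

For $m^*=\lceil\log_6(17M)\rceil$ we have $\|W^{(m^*)}-J\|<1/M$, so no entry of $W^{(m^*)}$ vanishes. Therefore
$$d(i,j)\le h_i+h_j+m^*\tau,\qquad \bar d\le2\sigma+m^*\tau=O(\Lambda\log M). \tag{5}$$

**Step 3: Comparison with the spectral gap.** Since $\gamma\le2$, we may replace $\gamma$ by $\min\{\gamma,1\}$. Let $p$ be the Chebyshev polynomial of degree $t-1$, rescaled to the interval $[-1,1-\gamma]$ and normalized by $p(1)=1$. On that interval, $|p|\le2(1+\sqrt{2\gamma})^{-(t-1)}$.

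The matrix $p(P)$ is supported on pairs at distance less than $t$. As in Step 1, $\vartheta_t\le\|J-p(P)\|$. Summing gives $\Lambda=O(\gamma^{-1/2})$. ∎

**Verification of Table I.** The entries for $d_G$ and $\bar d$ are standard. The values of $\Lambda$ follow as below.

- For stars, complete graphs and expanders, use $\Lambda\ge2/9$ and Theorem 1.
- On the ring, a half-ring gives $\sigma=\Omega(M)$.
- On $\{0,1\}^n$, the set $\{|x|\le n/2\}$ gives $\sigma=\Omega(\sqrt n)$. The random walk has $\gamma=2/n$.
- In the last row, zeroing the vectors on the path changes each objective by at most $2/\sqrt M$. Hence $\Lambda$ exceeds that of the expander by at most $2d_G/\sqrt M=O(1)$.

For the spectral claim about the last row, use the distance to the expander as a test function. Its Dirichlet form is $O(M^{1/2})$ for every $P$, and its squared deviations from its mean sum to $\Omega(M^{3/2})$. Thus $\gamma=O(1/M)$.

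### D. Proof of Theorem 2

All rewards are deterministic once the instance is chosen. Arms $3,\dots,K$ pay zero.

**Step 1: A bound in terms of $\sigma$.** Let $B$ attain $\sigma$. Arm 2 pays $1/2$ everywhere, and arm 1 pays $1/2$ outside $B$. On $B$, arm 1 pays $1$ in instance $+$ and $0$ in instance $-$. The two instances have different best arms, and all gaps are at least $1/4$.

Use the same coins in both instances. By Fact 1, for $t\le d(i,B)$ the arm $a_i(t)$ is the same in both, so it is suboptimal in at least one. The two regrets therefore sum to at least $\frac14\sum_id(i,B)$. One of them is at least $M\sigma/8$.

**Step 2: A random instance.** Take an optimal solution of (1) for $t=\tau$. By adding new coordinates on which all $u_i$ vanish, we may assume $\|v_j\|=1$ for all $j$.

Let $\xi$ be a standard Gaussian vector, and let $y$ be an independent uniform variable on $[-1,1]$. Put
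$$x_j=\operatorname{sign}\langle\xi,v_j\rangle,\qquad \bar x=\frac1M\sum_jx_j,\qquad \bar v=\frac1M\sum_jv_j .$$
At agent $j$, arm 1 pays $\frac12+\frac{x_j}4$ and arm 2 pays $\frac12+\frac y4$.

**Step 3: The global mean is locally unpredictable.** Let $\hat x_i$ be the conditional expectation of $\bar x$ given $(x_j)_{d(i,j)<\tau}$. Put $g_i=\langle\xi,u_i\rangle$. By orthogonality, $g_i$ is independent of these $x_j$ jointly, so $\mathbb Eg_i\hat x_i=0$.

For every $j$, decomposing $u_i$ along $v_j$ gives $\mathbb Eg_ix_j=\sqrt{2/\pi}\,\langle u_i,v_j\rangle$. Since $\mathbb Eg_i^2\le1$, the Cauchy–Schwarz inequality yields
$$\mathbb E(\bar x-\hat x_i)^2\ge\big(\mathbb E\,g_i(\bar x-\hat x_i)\big)^2=\frac2\pi\langle u_i,\bar v\rangle^2 .$$
Averaging over $i$ and using convexity,
$$\frac1M\sum_i\mathbb E(\bar x-\hat x_i)^2\ge\frac2\pi\vartheta_\tau^2. \tag{6}$$

**Step 4: From prediction to regret.** Charge each suboptimal pull the loss $|\mu_1-\mu_2|=|\bar x-y|/4$, which is at most its regret.

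For $t\le\tau$, the arm $a_i(t)$ is determined by the coins, $y$ and $(x_j)_{d(i,j)<\tau}$. Given this information, the expected loss is minimized by choosing arm 1 if $\hat x_i\ge y$ and arm 2 otherwise. That rule errs exactly when $y$ lies between $\hat x_i$ and $\bar x$, up to a null set. Integrating over $y$, its expected loss is $\mathbb E(\bar x-\hat x_i)^2/16$.

By (6), the expected total loss in the first $\tau$ slots is at least
$$\frac{M\tau\vartheta_\tau^2}{8\pi}\ge c_1M\tau,\qquad c_1=\frac1{8\pi\cdot64^2}.$$
Some fixed instance has at least this expected loss. Only $M\tau$ pulls are charged, so that instance has $|\mu_1-\mu_2|\ge c_1$. Its other gaps are at least $1/4$.

**Step 5: Conclusion.** By Theorem 1,
$$\max\{\sigma/8,\ c_1\tau\}\ge\frac{\Lambda}{48+8/c_1}\ge10^{-6}\Lambda .$$
Also $c_1\ge10^{-6}$. ∎

### E. Proof of Theorem 3

**Step 1: A polynomial.** We find $\lambda\in(0,1)$, positive integers $k_l$ and a polynomial
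$$\Phi(z)=1-\sum_{l=0}^{t_0}\omega_lz^{k_l},\qquad \sum_l|\omega_l|\le2,$$
such that $\Phi(\lambda^s)=0$ for $s=0,\dots,t_0$.

Take $k_l=\kappa^l$ for an integer $\kappa\ge2$, and let
$$\omega_l=\prod_{m\ne l}\frac{1-\lambda^{k_m}}{\lambda^{k_l}-\lambda^{k_m}} .$$
These are the Lagrange weights at the point $1$ for the nodes $\lambda^{k_l}$. Hence $\sum_l\omega_l\lambda^{k_ls}=1$ for $0\le s\le t_0$, which gives the required zeros.

As $\lambda\to1$, we have $\omega_l\to\prod_{m\ne l}k_m/(k_m-k_l)$. As $\kappa\to\infty$, this limit tends to $1$ for $l=0$ and to $0$ for $l\ge1$. Choosing $\kappa$ large and then $\lambda$ close to $1$ gives $\sum_l|\omega_l|\le2$.

From now on $\lambda$ and $\Phi$ are fixed, and $o(\cdot)$ refers to $n\to\infty$.

**Step 2: A random graph.** Let $b=2\cdot100^{2/(1-\lambda)}$, and let $N\ge b2^n$ be a multiple of $2^n$. Give $N$ vertices labels $x_i\in\{\pm1\}^n$, using every label equally often. Join distinct vertices independently with probability
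$$p_{ij}=\frac bN\prod_{l=1}^n(1+\lambda x_{i,l}x_{j,l}).$$

Let $A,B$ be disjoint sets of size at least $N/100$. Let $f(x)$ and $g(x)$ be the fractions of the vertices labeled $x$ that lie in $A$ and in $B$. By Fact 4, the expected number of edges between $A$ and $B$ is $bN\,\mathbb Ef(x)g(y)\ge2N$. With probability at least $1-3^Ne^{-2N}$, every such pair of sets is therefore joined by an edge.

Next, put $\Phi_{ij}=\Phi(\langle x_i,x_j\rangle/n)$ and $\Sigma=\sum_{d(i,j)\le t_0}|\Phi_{ij}|$. With its diagonal included, $(p_{ij}/b)$ is a stochastic matrix that flips each label coordinate independently with probability $(1-\lambda)/2$. Summing over paths gives
$$\mathbb E\Sigma\le N\sum_{s=0}^{t_0}b^s\,\mathbb E|\Phi(Y_s)|,$$
where $Y_s$ is the average of $n$ independent signs of mean $\lambda^s$. Since $\Phi(\lambda^s)=0$, the law of large numbers gives $\mathbb E\Sigma=o(N)$.

By Markov's inequality, we can fix a graph that has the joining property and $\Sigma=o(N)$.

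**Step 3: Expansion.** We use a standard maximal-set argument (compare [14]). Write $\partial A$ for the set of neighbors of $A$ outside $A$. Let $A_0$ be a largest set, possibly empty, with $|A_0|<N/100$ and $|\partial A_0|\le|A_0|/2$. Delete it to obtain a graph $G$ on $M>0.99N$ vertices.

Suppose a nonempty set $A$ in $G$, with $|A|\le M/2$, has fewer than $|A|/2$ outside neighbors in $G$. Then $A'=A\cup A_0$ satisfies $|\partial A'|\le|A'|/2$ in the original graph. Maximality gives $|A'|\ge N/100$, so the joining property gives $|A'\cup\partial A'|>0.99N$. But $|A'\cup\partial A'|\le1.5\cdot0.51N$, a contradiction. Thus $G$ has the stated expansion and is connected.

If $|B|\ge M/2$, expansion shows that $|\{i:d(i,B)\ge t\}|\le\frac M2(2/3)^{t-1}$. Hence $\sigma\le3/2$.

**Step 4: The vectors.** Put $a_i=x_i/\sqrt n$ and
$$u_i=\Big(1,\big(\sqrt{|\omega_l|}\,a_i^{\otimes k_l}\big)_l\Big),\qquad v_j=\Big(1,\big(-\operatorname{sign}(\omega_l)\sqrt{|\omega_l|}\,a_j^{\otimes k_l}\big)_l\Big).$$
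These vectors have squared length at most $3$, and $\langle u_i,v_j\rangle=\Phi_{ij}$. For a uniformly random pair of vertices of $G$, the correlation $\langle a_i,a_j\rangle$ tends to $0$ in probability. Hence $\sum_{i,j}\Phi_{ij}=(1-o(1))M^2$.

Deleting vertices does not shorten distances, so the pairs within distance $t_0$ in $G$ are all counted in $\Sigma$. For each such ordered pair $(i,j)$, add a coordinate on which $u_i$ equals $\sqrt{|\Phi_{ij}|}$, $v_j$ equals $-\operatorname{sign}(\Phi_{ij})\sqrt{|\Phi_{ij}|}$, and all other vectors vanish. This makes $\langle u_i,v_j\rangle=0$ and changes no other inner product between a $u$ and a $v$.

At most $\Sigma=o(M)$ of the $u_i$, and at most $\Sigma$ of the $v_j$, now have squared length above $4$. Replace those by zero and divide all vectors by $2$. The result is feasible for (1) at $t=t_0$, with objective $1/4-o(1)$. This is at least $1/5$ for large $n$. ∎

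### F. Proof of Theorem 4

**Step 1: Privacy and communication.** Fix an agent $j$, and condition on all randomness except its Laplace noises. Consider two tables as in Definition 1. Under both, all actions and messages are the same functions of the noisy sums released by $j$.

Given the earlier releases, the pulls that enter the next sum are determined. Each reward enters at most one sum and changes it by at most one. The joint density of the releases therefore changes by a factor of at most $e^\epsilon$, which proves privacy.

The initial flooding uses at most $d_G|E|$ links. Each epoch uses at most $2(M-1)$. Epoch $r$ lasts at least $4^r/M$ slots, so $O(\log(MT))$ epochs begin. This proves the cost bound.

**Step 2: Correctness of elimination.** Condition on the history before epoch $r$, and fix $k\in I_r$. The agents assigned to $k$ form a uniformly random $q_r$-subset of $U_r$. The error of $\hat\mu_k$ has four parts.

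- The mean of $\mu_{i,k}$ over $U_r$ differs from $\mu_k$ by at most $\delta_r$.
- Sampling the agents causes no error if $q_r=|U_r|$. Otherwise $q_r=n_r$, and Fact 2 applies.
- The error from the $N_r$ independent rewards is controlled by Fact 2.
- The Laplace noise is controlled by Fact 3, since $4\Gamma/N_r\le\delta_r/3$.

Each of the last three parts exceeds $\delta_r/3$ with probability at most $2e^{-\ell}$. Let $\mathcal E$ be the event that $|\hat\mu_k-\mu_k|\le2\delta_r$ for all active arms in all completed epochs. It fails with probability at most $6KTe^{-\ell}=1/(MT)$, so its failure contributes at most $1$ to the regret.

On $\mathcal E$, the best arm is never eliminated, and every survivor of epoch $r$ has gap at most $8\delta_r$. Hence
$$k\in I_r\quad\Longrightarrow\quad\Delta_k\le16\delta_r. \tag{7}$$
The definitions also give, for every $\delta>0$ and every $r$,
$$\sum_{r':\,\delta_{r'}\ge\delta}N_{r'}=O\Big(\frac\ell{\delta^2}+\frac\Gamma\delta\Big),\qquad e_r\le1+\frac{2|I_r|N_r}M. \tag{8}$$

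**Step 3: Pulls from announced sets.** On $\mathcal E$, (7) and (8) bound the regret of assigned pulls by
$$\sum_rN_r\sum_{k\in I_r}\Delta_k=O(R_0).$$

Announcements reach agent $i$ with the fixed delay $d_i$. Thus a nonfinal announcement $r$ is its latest one for at most $2\rho_r+e_r$ slots. The random exploitation choices do not affect the elimination process, so each costs the mean gap of $I_r$ in conditional expectation. By (7) and (8), their total regret on $\mathcal E$ is at most
$$16M\sum_{r>r_0}\delta_r(2\rho_r+1)+O(R_0). \tag{9}$$
Following the final announcement costs nothing on $\mathcal E$.

**Step 4: Accuracy of the warm start.** We claim that $\mathbb E\Delta_{w_i(t)}\le\eta+\phi_{i,t}$ for numbers $\phi_{i,t}\ge0$ with
$$\sum_i\sum_{t\ge2}\phi_{i,t}=O\big(M(\sigma+\tau\log H)\big). \tag{10}$$
If $\eta=1$, take $\phi_{i,t}=0$. Otherwise $\eta=2H/\sqrt M$.

Let $\boldsymbol\mu_j=(\mu_{j,k})_k$. The vectors $z_j$ are independent, with $\mathbb Ez_j=\boldsymbol\mu_j$ and $\mathbb E\|z_j\|_2^2\le K^2(1+2/\epsilon^2)\le H^2$. For $i\in F_t$, the warm-start estimate minus the vector of global means equals
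$$\underbrace{\sum_{j\in F_t}(W^{(m_t)}-J)_{ij}z_j}_{\zeta_{i,t}}+\frac1M\sum_{j\in F_t}(z_j-\boldsymbol\mu_j)-\frac1M\sum_{j\notin F_t}\boldsymbol\mu_j .$$
The middle term has expected Euclidean norm at most $H/\sqrt M$. The last has maximum norm at most $f_t$. Lemma 1 and the Cauchy–Schwarz inequality give $\sum_i\mathbb E\|\zeta_{i,t}\|_2\le16MH\,6^{-m_t}$.

The gap of a maximizing arm is at most twice the maximum-norm error, and at most one. We may therefore take
$$\phi_{i,t}=\mathbf 1\{i\notin F_t\}+2f_t+\min\{1,2\mathbb E\|\zeta_{i,t}\|_2\}.$$
Its average over $i$ is at most $3f_t+\min\{1,32H\,6^{-m_t}\}$. Summing over $t$ and using (4) proves (10).

**Step 5: Duration of the warm start.** In a nonfinal epoch, $|I_r|\le2|I_r\setminus\{k^*\}|$. On $\mathcal E$, the nonfinal epochs with $r\le r_0$ therefore have total length at most the deterministic number
$$t_1=\sum_{r\le r_0}(2\rho_r+1)+\frac4M\sum_{k\ne k^*}\ \sum_{r:\ \delta_r\ge\max\{\eta,\Delta_k/16\}}N_r .$$
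By (8), $M\eta$ times the second term is $O(R_0)$.

On $\mathcal E$, agent $i$ uses the warm start only in slots $2\le t\le1+t_1+d_i$. Since $\sum_id_i\le M\bar d$, the expected regret of these pulls is at most
$$M\eta(t_1+\bar d)+\sum_{i,t}\phi_{i,t}.$$
Adding the first slot, the assigned pulls and (9), we obtain
$$R(T)=O\Big(R_0+M+\sum_{i,t}\phi_{i,t}+M\eta\bar d+M\sum_{r\ge1}\min\{\eta,\delta_r\}(\rho_r+1)\Big). \tag{11}$$

**Step 6: Summing the delays.** Let $y_1,\dots,y_M$ be nonnegative integers. Let $\kappa_r$ be the least nonnegative integer with $|\{i:y_i>\kappa_r\}|\le\delta_rM$. For $n\ge1$, the inequality $\kappa_r\ge n$ implies $\delta_r<|\{i:y_i\ge n\}|/M$. Hence
$$\sum_r\delta_r\kappa_r=\sum_{n\ge1}\ \sum_{r:\,\kappa_r\ge n}\delta_r\le\frac2M\sum_iy_i. \tag{12}$$

Suppose first that $\bar d\le\Lambda\log H$. Then $\eta=1$ and $\phi_{i,t}=0$. Apply (12) with $y_i=d_i$. Since $\bar d\ge1/2$, (11) becomes $O(R_0+M\bar d)$.

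Now suppose that $\bar d>\Lambda\log H$. Average the inequality $d_i\le d(i,j)+d_j$ over $j$ and use (5). This gives
$$d_i\le h_i+L,\qquad L=3\sigma+2m^*\tau\ge\bar d .$$
Taking $y_i=h_i$, we get $\rho_r\le\kappa_r+L$. Moreover,
$$\sum_r\min\{\eta,\delta_r\}\le\eta(r_0+2)=O(\sqrt\eta).$$
By (12), the last two terms of (11) are thus $O(M(\sigma+\sqrt\eta\,m^*\tau))$.

If $M\le H^4$, then $m^*=O(\log H)$. Otherwise $\eta\le2M^{-1/4}$, so $\sqrt\eta\,m^*=O(1)$. Together with (10) and Theorem 1, this gives
$$R(T)=O\big(R_0+M(\sigma+\tau\log H)\big)=O(R_0+M\Lambda\log H).\qquad∎$$

### G. Proof of Theorem 5

The cone of $(i,t)$, together with $(i,t)$ itself, contains at most $tb^t\le(2b)^t$ pairs. Fix $1\le t\le t^*$.

**Case 1: $K\ge1/\epsilon$.** Choose $k^*$ uniformly at random. It pays $1$ at every agent, and all other arms pay $0$.

Fix the coins and run the algorithm on the all-zero table. At most $(2b)^t\le K/2$ arms are pulled at these pairs. If $k^*$ is not among them, Fact 1 shows that $a_i(t)\ne k^*$ in the true run. Each agent therefore has expected regret at least $1/2$ in each of the first $t^*$ slots. Some choice of $k^*$ gives $R(T)\ge Mt^*/2$.

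**Case 2: $K<1/\epsilon$.** Use the instances $+$ and $-$ from Appendix D, Step 1, with any set $B$ of size $\lceil M/2\rceil$. For $i\notin B$, let $p_\pm$ be the probability that $a_i(t)=1$ in instance $\pm$.

Change the rewards of agents in $B$ inside the cone, one pair $(j,s)$ at a time. Definition 1 and Fact 1 give
$$p_+\le e^{\epsilon(2b)^t}p_-\le2p_- .$$
The probabilities of a suboptimal pull in the two instances therefore sum to at least $1-p_++p_-\ge1/2$.

There are at least $M/3$ agents outside $B$, and all gaps are at least $1/4$. The two regrets sum to at least $Mt^*/24$, so one of them is at least $Mt^*/48$. ∎
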